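\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{claim}{Two-point rule}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\trdeg}{trdeg}

\title{Best-Effort Policies for Robust Markov Decision Processes\\
by Successive Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study \emph{optimal robust best-effort} (ORBE) policies in robust Markov
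decision processes, that is, worst-case optimal policies that no other policy
strictly dominates. Abate, Badings, De Giacomo, and Fabiano introduced these
policies with two principal theorems: ORBE policies always exist, and they can
be found by comparing returns and derivatives at two transition functions. We
prove the existence theorem in a few lines, for arbitrary uncertainty sets. The
second theorem is false as stated, as we show with a five-state interval model.
Our existence argument yields a correct replacement without derivatives: for a
convex uncertainty set, it suffices to break ties successively at
$2|S|(|A|-1)+1$ randomly drawn transition functions. A single draw suffices for
$s$-rectangular polytopes when the initial distribution has full support.
\end{abstract}

\section{Introduction}

A \emph{Markov decision process} (MDP) describes an agent whose actions earn
rewards and move it randomly between states. The agent seeks a \emph{policy}
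with the largest expected return \citep{Puterman}.

\paragraph{Robust MDPs.}
In a \emph{robust MDP} (RMDP), the transition function is only known to lie in
an \emph{uncertainty set}, and policies are ranked by their worst-case return
\citep{Iyengar,Nilim,Wiesemann}. This ranking can leave two policies tied even
though one is never worse than the other and is sometimes better.

\paragraph{Best-effort policies.}
To resolve such ties, \citet{Abate} ask for a worst-case optimal policy that is
also undominated, called an \emph{optimal robust best-effort} (ORBE) policy.
Their Theorem~1 establishes existence through Zorn's lemma. Their Theorem~3,
which we call the \emph{two-point rule}, selects a policy using two transition
functions and directional derivatives. Its argument goes through the
Sherman--Morrison formula, rational interpolation, and the geometry of the
uncertainty set. Can one elementary argument give both existence and a
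selection rule?

\paragraph{Contributions.}
Our answer rests on one observation. If we repeatedly keep only the policies
that are best for some transition function, then a policy that dominates a
survivor also survives. We obtain the following results.
\begin{itemize}
\item We prove the existence theorem at full strength, without rectangularity,
convexity, or closedness of the uncertainty set. The proof uses only continuity
and nested compact sets (Sect.~\ref{sec:existence}).
\item We show that the two-point rule is false, so it cannot be proved as
stated (Sect.~\ref{sec:counter}).
\item We prove a replacement for it (Sect.~\ref{sec:finite}) and give the
resulting algorithm (Sect.~\ref{sec:algorithm}). The replacement drops the
derivatives but needs more transition functions, in general position.
\end{itemize}
Sect.~\ref{sec:related} discusses earlier work and the origin of the techniques.

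\section{Preliminaries}

For a finite set $X$, let $\Delta_X$ be the simplex of distributions on $X$, and
let $\langle\cdot,\cdot\rangle$ be the standard inner product on $\RR^X$.

\subsection{Markov Decision Processes}

An MDP $(S,s_I,A,P,R,\gamma)$ has finite state and action sets $S$ and $A$, an
initial distribution $s_I\in\Delta_S$, a transition function
$P\colon S\times A\to\Delta_S$, rewards $R\colon S\times A\to\RR_{\ge0}$, and a
discount $\gamma\in(0,1)$. Policies are stationary and randomized, so they form
the compact set $\Pi=(\Delta_A)^S$. Put $P^\pi(s)=\sum_a\pi(s,a)P(s,a)$ and
$R^\pi(s)=\sum_a\pi(s,a)R(s,a)$. The value function and the return of $\pi$ are
\begin{equation}\label{eq:value}
V^\pi_P=(I-\gamma P^\pi)^{-1}R^\pi,
\qquad
\rho^\pi_P=\langle s_I,V^\pi_P\rangle .
\end{equation}
The inverse exists because $P^\pi$ is stochastic and $\gamma<1$. In particular,
$\rho^\pi_P$ is continuous in $(\pi,P)$.

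\subsection{Robust Markov Decision Processes}

An RMDP replaces $P$ by a nonempty set $\cP$ of transition functions. The robust
return and the set of \emph{optimal robust} policies are
\[
\rho^\pi_\cP=\inf_{P\in\cP}\rho^\pi_P,
\qquad
\Pi^\star=\argmax_{\pi\in\Pi}\rho^\pi_\cP .
\]
Write $P_s=P(s,\cdot)$. The set $\cP$ is \emph{$s$-rectangular} if it is a
product $\prod_s\cP_s$ over states, and \emph{$(s,a)$-rectangular} if it is a
product over state-action pairs. We assume neither unless we say so. For convex
$\cP$, the terms ``null'' and ``almost every'' refer to Lebesgue measure on the
affine hull of $\cP$ (a point mass if $\cP$ is a singleton). Recall that the
zero set of a nonzero real polynomial has Lebesgue measure zero.

\section{Best-Effort Policies in RMDPs}

\subsection{Dominance and Successive Maximization}

\begin{definition}[\citealp{Abate}]
A policy $\pi'$ \emph{dominates} $\pi$, written $\pi'\ge_\cP\pi$, if
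$\rho^{\pi'}_P\ge\rho^\pi_P$ for every $P\in\cP$. It does so \emph{strictly} if
at least one of these inequalities is strict. A policy is \emph{best-effort} if
no policy in $\Pi$ strictly dominates it, and \emph{ORBE} if it also belongs to
$\Pi^\star$.
\end{definition}

Two policies \emph{tie} at $P$ if they have the same return under $P$. Given a
finite or infinite sequence $P^{(1)},P^{(2)},\ldots$ in $\cP$, we define
\begin{equation}\label{eq:refine}
\Pi_0=\Pi^\star,
\qquad
\Pi_k=\argmax_{\pi\in\Pi_{k-1}}\rho^\pi_{P^{(k)}}\quad(k\ge1).
\end{equation}
All policies in $\Pi_k$ thus tie at $P^{(1)},\dots,P^{(k)}$.

\subsection{The Two-Point Rule Does Not Imply Best-Effort}\label{sec:counter}

\citet{Abate} stop \eqref{eq:refine} after two rounds and then compare
derivatives. Let $Z^\pi_{P,s}$ denote $V^\pi_P(s)$ as a function of $P_s$ alone,
with all other states held at $P$. Their Theorem~3 (``Computing ORBE policies'')
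asserts the following.\footnote{An earlier arXiv version has a variant as
Theorem~5, with $P^{(1)}$ a worst case and $P^{(2)}$ a best case.
Example~\ref{ex:one} refutes that variant too.}

\begin{claim}
Let $\cP$ be $s$-rectangular and let $P^{(1)}\ne P^{(2)}$ lie in $\cP$. Suppose
that, for each $s$, the set
$\{\lambda P^{(1)}_s+(1-\lambda)P^{(2)}_s\}_\lambda$ contains $\cP_s$ or meets
its relative interior. Let $\pi^\star\in\Pi_2$, and put
$\mathbf v=P^{(2)}-P^{(1)}$ if
$\rho^{\pi^\star}_{P^{(2)}}>\rho^{\pi^\star}_{P^{(1)}}$ and
$\mathbf v=P^{(1)}-P^{(2)}$ otherwise. Then $\pi^\star$ is ORBE provided that,
for all $s\in S$ and $\pi\in\Pi_2$,
\begin{equation}\label{eq:deriv}
\begin{aligned}
\nabla_{\mathbf v_s}Z^{\pi^\star}_{P^{(1)},s}(P^{(1)}_s)
&\ge\nabla_{\mathbf v_s}Z^{\pi}_{P^{(1)},s}(P^{(1)}_s),\\
\nabla_{\mathbf v_s}Z^{\pi^\star}_{P^{(2)},s}(P^{(2)}_s)
&\le\nabla_{\mathbf v_s}Z^{\pi}_{P^{(2)},s}(P^{(2)}_s).
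\end{aligned}
\end{equation}
\end{claim}

\begin{example}[The rule fails]\label{ex:one}
Take $\gamma=1/2$, states $s_1,s_2,s_3$, an absorbing goal $g$, and an absorbing
sink $z$. The reward is $4$ in $g$ and $0$ elsewhere, and $s_I$ is any
distribution with $s_I(s_1)>0$. The transitions depend on independent parameters
$x,y\in[0,1]$:
\begin{center}
\begin{tabular}{llll}
\toprule
State & Action & Successor & Probability (the rest goes to $z$)\\
\midrule
$s_1$ & $a_1$ & $s_2$ & $1$\\
$s_1$ & $a_2$ & $s_3$ & $1/2$\\
$s_2$ & any & $s_3$ & $x$\\
$s_3$ & any & $g$ & $y$\\
\bottomrule
\end{tabular}
\end{center}
Only $\beta=\pi(s_1,a_1)$ affects the values, which are $V(z)=0$ and
\[
V(g)=8,\qquad V(s_3)=4y,\qquad V(s_2)=2xy,\qquad V(s_1)=\beta xy+(1-\beta)y .
\]
Hence $\beta=0$ strictly dominates $\beta=1$.

Nevertheless, $\beta=1$ meets every hypothesis of the rule. Let $P^{(1)}$ be
$(x,y)=(0,0)$ and let $P^{(2)}$ be $(1,1)$. These are a worst case and a best
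case for every policy, and all policies tie at both. So
$\Pi_0=\Pi_1=\Pi_2=\Pi$. Each $\cP_s$ is the segment from $P^{(1)}_s$ to
$P^{(2)}_s$, possibly a single point, so the geometric condition holds. At $s_1$
we have $\mathbf v_{s_1}=0$. At any other state $s$, the function $Z^\pi_{P,s}$
on $\cP_s$ does not depend on $\pi$. Thus \eqref{eq:deriv} holds with equality.

If $s_I$ is uniform, every worst case has $y=0$ and the only best case is
$(1,1)$. Algorithm~1 of \citet{Abate} then eliminates no policy, whichever worst
case it picks, and may return $\beta=1$.
\end{example}

The original argument breaks where it applies its interpolation lemma. That lemma
varies one state and fixes the others, whereas $P^{(1)}$ and $P^{(2)}$ may differ
in several states. Moving both points into the relative interior of $\cP$ does
not repair the rule.

\begin{example}[Interior points fail too]\label{ex:two}
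Delete $s_2$ from Example~\ref{ex:one} and let $x\in[0,7/12]$. In $s_1$, action
$a_1$ now reaches $s_3$ with probability $x$. Action $a_2$ stays in $s_1$ with
probability $x$ and reaches $s_3$ with probability $x/2+1/8$. The remaining mass
goes to $z$. This RMDP is $s$-rectangular, and solving
$V(s_1)=2\beta xy+(1-\beta)\bigl(xV(s_1)/2+xy+y/4\bigr)$ gives
\[
V(s_1)=2xy+\frac{(1-\beta)\,y\,(x-1/2)^2}{1-(1-\beta)x/2}.
\]
Again $\beta=0$ strictly dominates $\beta=1$. All policies tie at the worst case
$y=0$ and at the interior points $P^{(1)}=(1/2,1/3)$ and $P^{(2)}=(1/2,2/3)$.
Condition \eqref{eq:deriv} holds with equality for the same reasons as before.
\end{example}

\subsection{Problem Statement}

Instead of adding a derivative test, we let \eqref{eq:refine} run longer.

\begin{problem}
Given an RMDP, choose $P^{(1)},P^{(2)},\ldots\in\cP$ so that some policy lies in
all the sets $\Pi_k$, and every such policy is ORBE.
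\end{problem}

\begin{remark}
The existence proof is given in full in Sect.~\ref{sec:existence}. The results
on finite sequences are proved in Appendix~\ref{app:proofs}.
\end{remark}

\section{Finding Optimal Robust Best-Effort Policies}

\subsection{Existence of ORBE Policies}\label{sec:existence}

\begin{lemma}[Dominating policies survive]\label{lem:survive}
Each $\Pi_k$ is nonempty and compact. If $\pi\in\Pi_k$ and $\pi'\ge_\cP\pi$, then
$\pi'\in\Pi_k$.
\end{lemma}

\begin{proof}
Put $\Pi_{-1}=\Pi$, for which both claims hold, and use induction. The set
$\Pi_k$ consists of the maximizers over $\Pi_{k-1}$ of a function $f$, namely
$f(\pi)=\rho^\pi_\cP$ if $k=0$ and $f(\pi)=\rho^\pi_{P^{(k)}}$ otherwise. In both
cases $f$ is an infimum of continuous functions, hence upper semicontinuous. Its
maximizers on a nonempty compact set therefore form a nonempty compact set. If
$\pi\in\Pi_k$ and $\pi'\ge_\cP\pi$, then $\pi'\in\Pi_{k-1}$ and
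$f(\pi')\ge f(\pi)$, so $\pi'$ is a maximizer too.
\end{proof}

\begin{theorem}[Existence of ORBE policies]\label{thm:existence}
Every RMDP has an ORBE policy.
\end{theorem}

\begin{proof}
As a subset of a Euclidean space, $\cP$ contains a dense sequence
$P^{(1)},P^{(2)},\ldots$ The nested nonempty compact sets $\Pi_k$ have a common
element $\pi$, which is optimal robust. If $\pi'\ge_\cP\pi$, then $\pi'$ also lies
in every $\Pi_k$, so it ties with $\pi$ at every $P^{(k)}$. By continuity, it ties
with $\pi$ on all of $\cP$. Hence no policy strictly dominates $\pi$.
\end{proof}

\subsection{Computing ORBE Policies in Finitely Many Rounds}\label{sec:finite}

Density was used only to pass from ties at every $P^{(k)}$ to ties on all of
$\cP$. Since returns are rational functions, finitely many points can do the
same. This gives our replacement for the two-point rule.

\begin{theorem}[Computing ORBE policies]\label{thm:finite}
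Every RMDP admits a finite sequence $P^{(1)},\dots,P^{(m)}$ in $\cP$ for which all
policies in the nonempty set $\Pi_m$ are ORBE. If $\cP$ is convex, this holds for
almost every sequence of length $m=2|S|(|A|-1)+1$.
\end{theorem}

Intuitively, a pair of policies has $2|S|(|A|-1)$ degrees of freedom, and each
accidental tie at a random point uses up one of them. The theorem requires neither
rectangularity nor any condition on $s_I$.

\begin{example}
In Example~\ref{ex:one}, any $P^{(1)}$ with $x<1$ and $y>0$ leaves only $\beta=0$.
In Example~\ref{ex:two}, any $P^{(1)}$ with $x\ne1/2$ and $y>0$ does so.
\end{example}

\subsection{Algorithm}\label{sec:algorithm}

Under the following assumption, \eqref{eq:refine} can be carried out state by
state.

\begin{assumption}\label{ass}
The set $\cP$ is compact, convex, and $s$-rectangular, and $s_I(s)>0$ for all $s$.
\end{assumption}

For $\mu\in\Delta_A$ and $V\in\RR^S$, define the one-step value
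\[
q_s(\mu,P_s,V)=\sum_{a\in A}\mu(a)\bigl(R(s,a)+\gamma\langle P_s(a),V\rangle\bigr).
\]
Algorithm~\ref{alg} keeps a set $C_s\subseteq\Delta_A$ of permitted action
distributions for each state.

\begin{algorithm}[ht]
\caption{ORBE policy by successive maximization.}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Input:} an RMDP satisfying Assumption~\ref{ass}, and
$P^{(1)},\dots,P^{(m)}\in\cP$
\State Solve $W_0(s)=\max_{\mu\in\Delta_A}\min_{P_s\in\cP_s}q_s(\mu,P_s,W_0)$,
$s\in S$ \label{line:robust}
\State $C_s\gets\argmax_{\mu\in\Delta_A}\min_{P_s\in\cP_s}q_s(\mu,P_s,W_0)$ for
each $s$ \label{line:init}
\For{$k=1,\dots,m$}
\State Solve $W_k(s)=\max_{\mu\in C_s}q_s(\mu,P^{(k)}_s,W_k)$, $s\in S$
\label{line:mdp}
\State $C_s\gets\argmax_{\mu\in C_s}q_s(\mu,P^{(k)}_s,W_k)$ for each $s$
\label{line:face}
\EndFor
\State \Return any $\pi\in\prod_sC_s$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:alg}
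Under Assumption~\ref{ass}, $\prod_sC_s=\Pi_k$ after $k\ge0$ rounds of
Algorithm~\ref{alg}. For $k\ge1$, every $\pi\in\Pi_k$ has $V^\pi_{P^{(k)}}=W_k$.
\end{proposition}

Suppose we draw $m=2|S|(|A|-1)+1$ points independently from a distribution with a
density on $\cP$. By Theorem~\ref{thm:finite}, the algorithm then returns an ORBE
policy with probability one. For common uncertainty sets, one round is enough.

\begin{theorem}[One random point]\label{thm:one}
Let Assumption~\ref{ass} hold, and suppose that $\cP$ is a polytope or is
$(s,a)$-rectangular. There is a null set $\mathcal N\subseteq\cP$ such that, for
any sequence and any $k\ge1$ with $P^{(k)}\notin\mathcal N$, all policies in
$\Pi_k$ are ORBE.
\end{theorem}

In particular, for these RMDPs the conclusion of the two-point rule does hold for
every $P^{(1)}$ and almost every $P^{(2)}$, even without its geometric and
derivative conditions.

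\paragraph{Complexity.}
Line~\ref{line:robust} is the fixed-point problem of robust value iteration. Each
round then solves one ordinary MDP with action sets $C_s$, so the overhead under
Theorem~\ref{thm:one} is a single MDP. Like \citet{Abate}, we treat maximizer
sets as exact. If $s_I$ lacks full support, Theorems~\ref{thm:existence}
and~\ref{thm:finite} still hold, but $\Pi^\star$ need not be a product and we make
no claim about efficiency.

\section{Related Work}\label{sec:related}

The notion of an ORBE policy, the existence statement, and the first two rounds of
\eqref{eq:refine} are due to \citet{Abate}. We use none of their results. In robust
optimization, the same notion is the \emph{Pareto robust optimality} of
\citet{Iancu}. For linear problems, they obtain such a solution by re-optimizing at
one point in the relative interior of the uncertainty set. Example~\ref{ex:two}
shows that this does not extend to RMDPs.

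The shortest earlier route to existence that we know is to maximize an
\emph{average} return over the worst-case optimal solutions. This is the classical
argument for the admissibility of Bayes rules \citep{Wald}, and \citet{Bertsimas}
use it for nonlinear robust optimization over convex uncertainty sets. It requires
a measure of full support, continuity of the average, and strict monotonicity of
the average under dominance. Our proof needs no measure or average. For existence
alone this saving is modest. The larger gain is that the same lemma also yields the
selection rule, whose steps each involve a single MDP rather than an average over
many.

The tools themselves are classical. Successive maximization of countably many
functionals is the device behind Krylov's Markov selection theorem
\citep[Ch.~12]{Stroock}, and \citet{Blume} relate lexicographic choice to
admissibility. \citet{Wray} prune actions lexicographically in MDPs with several
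reward functions. The count in Theorem~\ref{thm:finite} is an instance of the
principle of \citet{Sontag} that $2r+1$ generic experiments identify $r$
parameters; see also the correct test sequences of \citet{Heintz}. We prove the
polynomial case directly. Finally, \citet{Engelen} show that comparing two given
policies over an uncertainty set is coNP-hard, even under $(s,a)$-rectangularity.
Algorithm~\ref{alg} never performs such a comparison.

\section{Conclusion}

Successive maximization never discards a policy that dominates a survivor. Along a
dense sequence, this proves that every RMDP has an ORBE policy. Along a short
random sequence, it gives a correct substitute for the two-point rule. We leave
open an equally simple efficient method that is deterministic, or that handles
initial distributions without full support.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:finite}}

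By Lemma~\ref{lem:survive}, $\Pi_m$ is nonempty, and a policy that dominates
$\pi\in\Pi_m$ ties with $\pi$ at $P^{(1)},\dots,P^{(m)}$. It therefore suffices to
choose these points so that any two policies that tie at all of them tie on all of
$\cP$.

Cramer's rule in \eqref{eq:value} gives $\rho^\pi_P=N(\pi,P)/D(\pi,P)$ for
polynomials $N$ and $D$, where $D(\pi,P)=\det(I-\gamma P^\pi)\ne0$. Hence $\pi$ and
$\pi'$ tie at $P$ exactly when the polynomial
\[
F(\pi,\pi',P)=N(\pi,P)D(\pi',P)-N(\pi',P)D(\pi,P)
\]
vanishes.

\paragraph{Arbitrary uncertainty sets.}
The functions $F(\pi,\pi',\cdot)$ on $\cP$ have bounded degree, so they span a
finite-dimensional space. While some nonzero member of this space vanishes at all
points chosen so far, append a point of $\cP$ where it does not vanish. Each step
lowers the dimension of the subspace vanishing at the chosen points. The process
therefore stops, and the resulting sequence has the required property.

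\paragraph{Convex uncertainty sets.}
Identify the affine hull of $\cP$ with $\RR^d$. The case $d=0$ is trivial, so let
$d\ge1$. Describe a policy by its $r=|S|(|A|-1)$ free entries, and put $m=2r+1$.
Then $F$ is a polynomial in $2r+d$ variables, and its coefficients generate a
countable field $K\subseteq\RR$. There are countably many nonzero polynomials over
$K$ in $md$ variables, and each has a null zero set. So for almost every
$(P^{(1)},\dots,P^{(m)})$, the $md$ coordinates are algebraically independent over
$K$. Fix such a sequence.

Suppose that $\pi$ and $\pi'$ tie at every $P^{(k)}$ but not on all of $\cP$. Let
$L$ be the field generated over $K$ by their $2r$ entries. Then $F(\pi,\pi',\cdot)$
is a nonzero polynomial over $L$ that vanishes at each $P^{(k)}$. Adjoining the $d$
coordinates of $P^{(k)}$ thus raises the transcendence degree by at most $d-1$.
Consequently,
\[
md\;\le\;\trdeg_K L\bigl(P^{(1)},\dots,P^{(m)}\bigr)\;\le\;2r+m(d-1)\;=\;md-1,
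\]
a contradiction. \qed

\subsection{Proof of Proposition~\ref{prop:alg}}

We use two standard facts of discounted dynamic programming.
\begin{enumerate}
\item[(a)] Let $\cP$ be compact, convex, and $s$-rectangular. For each $\pi$, one
$P\in\cP$ attains $V^\pi_\cP(s):=\min_{P\in\cP}V^\pi_P(s)$ in all states at once,
and $V^\pi_\cP$ is the unique solution of
$V(s)=\min_{P_s\in\cP_s}q_s(\pi(s),P_s,V)$, $s\in S$. The system in
Line~\ref{line:robust} has a unique solution $W_0$. It satisfies
$V^\pi_\cP\le W_0$ for all $\pi$, with equality for some $\pi$ \citep{Wiesemann}.
\item[(b)] For nonempty compact sets $C_s\subseteq\Delta_A$, the system in
Line~\ref{line:mdp} has a unique solution $W_k$. It satisfies
$V^\pi_{P^{(k)}}\le W_k$ for all $\pi\in\prod_sC_s$, with equality for some such
$\pi$ \citep[Ch.~6]{Puterman}.
\end{enumerate}
By (a), $\rho^\pi_\cP=\langle s_I,V^\pi_\cP\rangle$. Since $s_I$ has full support,
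$\pi\in\Pi_0$ if and only if $V^\pi_\cP=W_0$. By uniqueness, this means that
$W_0(s)=\min_{P_s}q_s(\pi(s),P_s,W_0)$ for all $s$, which is the condition in
Line~\ref{line:init}.

Now assume $\Pi_{k-1}=\prod_sC_s$. By (b) and full support, a policy
$\pi\in\Pi_{k-1}$ lies in $\Pi_k$ if and only if $V^\pi_{P^{(k)}}=W_k$. By
\eqref{eq:value}, this means that $W_k(s)=q_s(\pi(s),P^{(k)}_s,W_k)$ for all $s$,
which is the condition in Line~\ref{line:face}. \qed

\subsection{Proof of Theorem~\ref{thm:one}}

The function $\mu\mapsto\min_{P_s\in\cP_s}q_s(\mu,P_s,W_0)$ is a minimum of finitely
many linear functions if $\cP$ is a polytope, and is linear on $\Delta_A$ if $\cP$
is $(s,a)$-rectangular. In both cases, the sets $C_s$ in Line~\ref{line:init} are
polytopes. Call their product's finitely many vertices \emph{vertex policies}.

Let $\mathcal N$ be the set of $P\in\cP$ at which two vertex policies have the same
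value vector, although their value vectors differ elsewhere in $\cP$. By Cramer's
rule, $\mathcal N$ lies in the union of the zero sets of finitely many polynomials,
none identically zero on $\cP$. So $\mathcal N$ is null.

Let $P^{(k)}\notin\mathcal N$ and consider the sets $C_s$ after round $k$. Each round
replaces $C_s$ by one of its faces, so the vertices of $\Pi_k=\prod_sC_s$ are vertex
policies. By Proposition~\ref{prop:alg}, they all have value $W_k$ at $P^{(k)}$.
Hence they share a value vector $V_P$ at every $P\in\cP$. The equation
\[
V_P(s)=q_s(\mu,P_s,V_P)
\]
thus holds for every vertex $\mu$ of $C_s$, and by linearity for every $\mu\in C_s$.
By \eqref{eq:value}, every $\pi\in\Pi_k$ has $V^\pi_P=V_P$, so all policies in
$\Pi_k$ tie on all of $\cP$. By Lemma~\ref{lem:survive}, a policy that dominates one
of them lies in $\Pi_k$, and so does not dominate it strictly. Since
$\Pi_k\subseteq\Pi^\star$, all policies in $\Pi_k$ are ORBE. \qed

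\end{document}
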